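# A Short Proof of the General Error Bound for Subsampling Based Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract:** The `SONNET` algorithm of Chakrabarty, Sengupta and Chen clusters several subnetworks that share a random overlap and uses the overlap to reconcile their labels. Its main guarantee converts an error bound for any community detection method on the subnetworks into an error bound on the whole network. We prove this guarantee by one count of agreeing nodes and one experiment with a fair coin. The proof uses no auxiliary lemma and quotes no concentration inequality. It also needs a weaker hypothesis, and the exponent in its failure probability is linear, rather than cubic, in the smallest community proportion. A small variation covers greedy label matching.

*Key words and phrases:* Community detection, divide and conquer, label matching, subsampling.

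## 1 Introduction

Many community detection methods are too expensive to run on a large network. Divide and conquer algorithms run them on small subnetworks and combine the results. Each run names the communities in its own way, so the central theoretical question is whether the names can be reconciled correctly.

Mukherjee et al. (2021) proposed `GALE`, which aligns labels along a sequence of intersecting random subnetworks. Zhou and Amini (2020) matched labels on overlapping blocks for bipartite clustering. Chakrabarty et al. (2025a), abbreviated CSC below, introduced `SONNET`, in which all subnetworks share one overlap, and later used the same design for cross-validation (Chakrabarty et al., 2025b). The main result of CSC, their Theorem 2, bounds the error of the basic version `SimpleSONNET` for an arbitrary network and an arbitrary parent algorithm. Their blockmodel guarantees are applications of it. Its proof imports a Bernstein-type inequality for hypergeometric variables, deduces that the community sizes in the overlap are close to their means, and then identifies the optimal permutations through matrix norm inequalities.

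In this paper, we give a shorter proof from first principles. A wrong permutation disturbs at least two communities, and it can help only at nodes that were misclassified. Counting these nodes shows that each community needs just half of its expected share of the overlap. A requirement this loose can be verified by tossing a fair coin for each overlap node.

The plan of showing that all matchings are correct and then adding the subnetwork errors is that of CSC and Mukherjee et al. (2021). Bounding a tail probability through a random subset is an idea of Impagliazzo and Kabanets (2010), and the moment inequality it yields here goes back to Hoeffding (1963); see also Chvátal (1979). Our contribution is the short route to the theorem and the stronger bound that comes with it.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 compares the two proofs. The proofs are in the Appendix. Numbers beginning with S refer to the supplementary material of CSC.

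## 2 Methodology

### 2.1 Notation

The network has node set $S$ with $|S|=n$ and fixed true labels $g:S\to[K]=\{1,\dots,K\}$. The smallest community contains a proportion $\pi_{min}>0$ of the nodes. For a labeling $f$ and a permutation $\sigma$ of $[K]$, we write $\sigma f$ for their composition.

Let $C$ and $\hat C$ be the $n\times K$ membership matrices of $g$ and of an estimate $\hat g$. CSC measure the error by

$$
\delta(\hat C,C)=\frac1n\min_{E}\|\hat CE-C\|_0=\frac2n\min_\sigma\#\{i\in S:\sigma\hat g(i)\ne g(i)\},
$$

where $E$ ranges over permutation matrices and $\|\cdot\|_0$ is the sum of the absolute entries. The factor 2 appears because a misclassified node contributes two entries.

### 2.2 `SimpleSONNET` and Label Matching

**Algorithm 1** `SimpleSONNET` (CSC)

**Input** A network, a parent algorithm $\mathcal A$, and integers $K,s,o,m$ with $n=o+sm$.

**Output** A labeling $\hat g$, with membership matrix $\hat C$.

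1. Draw the overlap $S_0$ by sampling $o$ nodes uniformly without replacement. Partition the other nodes at random into sets $S_1',\dots,S_s'$ of size $m$, and put $S_q=S_0\cup S_q'$.
2. For each $q$, run $\mathcal A$ on the subnetwork induced by $S_q$ to obtain $\hat g_q:S_q\to[K]$.
3. For each $q\ge2$, choose a permutation $\sigma_q$ that matches $\hat g_q$ to $\hat g_1$ on $S_0$.
4. Set $\hat g=\hat g_1$ on $S_1$, and $\hat g=\sigma_q\hat g_q$ on $S_q'$ for $q\ge2$.

There are two rules for Step 3, and ties may be resolved in any manner in both.

- `MatchBF` maximizes the number of overlap nodes at which $\sigma_q\hat g_q$ and $\hat g_1$ agree. This is the rule analyzed in the proof of CSC.
- `MatchGreedy` (Mukherjee et al., 2021) forms the table whose $(k,l)$ entry counts the overlap nodes with $\hat g_q=k$ and $\hat g_1=l$. While a positive entry remains, it picks a largest one, say at $(k,l)$, sets $\sigma_q(k)=l$, and deletes that row and column.

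## 3 Theoretical Results

### 3.1 General Bound

Let

$$
N_q=\min_\tau\#\{i\in S_q:\tau\hat g_q(i)\ne g(i)\}
$$

be the number of nodes misclassified in the $q$th run, where $\tau$ ranges over permutations of $[K]$. The only assumption on $\mathcal A$ is that each run has error at most $\epsilon$ with probability at least $1-\alpha$:

$$
P\{2N_q\le\epsilon(o+m)\}\ge1-\alpha,\qquad q=1,\dots,s. \tag{3.1}
$$

The runs may depend on each other and on the overlap in any way.

**Theorem 1.** *Assume (3.1) and $\epsilon(o+m)\le o\pi_{min}/2$. Then the output of* `SimpleSONNET` *with* `MatchBF` *satisfies*

$$
\delta(\hat C,C)\le\frac{s(o+m)}{n}\,\epsilon \tag{3.2}
$$

*with probability at least $1-s\alpha-K\exp(-o\pi_{min}/7)$.*

The theorem of CSC follows at once. We take its formulation from their supplement, displays (S2.14)–(S2.20) and (S2.34), rather than from their main text. In particular, (3.3) below is the inequality that their overlap condition supplies in the last line of (S2.18).

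**Corollary 1** (CSC, Theorem 2)**.** *Assume (3.1) and*

$$
\epsilon(o+m)\le\frac{o\pi_{min}}{2(1+\pi_{min})}. \tag{3.3}
$$

*Then (3.2) holds with probability at least $1-(s-1)(\omega_o+4\alpha)-s\alpha$, where*

$$
\omega_o=K\exp\left(-\frac{o\pi_{min}^3}{4(1+\pi_{min})^2}\right).
$$

To compare the bounds, take $K$ communities of equal size. The overlap term in Theorem 1 is at most $\eta$ once $o\ge7K\log(K/\eta)$, whereas $\omega_o\le\eta$ requires $o\ge4K(K+1)^2\log(K/\eta)$. For $K=5$ and $o=1000$, the former term is below $2\times10^{-12}$, while $\omega_o>1$.

### 3.2 Greedy Matching

The computations of CSC use `MatchGreedy`. The next result, which is not needed for Theorem 1 or Corollary 1, covers that rule.

**Theorem 2.** *Under the assumptions of Theorem 1, the output of* `SimpleSONNET` *with* `MatchGreedy` *satisfies (3.2) with probability at least $1-s\alpha-K\exp(-o\pi_{min}/30)$. In particular, Corollary 1 also holds for* `MatchGreedy`*.*

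## 4 Discussion

The original proof uses an imported tail inequality (Lemma S1), its specialization to community sizes (the first half of Lemma S3), a norm identity (Lemma S2), a matching theorem (part 2 of their Theorem 1), and the summation (S2.20). Here a count of agreements replaces the last three, and a coin experiment replaces the first two.

The tail estimate becomes easier because the count is sharper. Suppose that each run misclassifies at most $t$ nodes. The argument in (S2.18) asks for $4t$ overlap nodes in every community. Under (3.3), this can be a fraction $1/(1+\pi_{min})$ of the expected number. Controlling such a small relative deviation is what produces $\pi_{min}^3$. Our count asks only for more than $2t$ nodes, and $2t$ is at most half of the expected number. We also work on a single event, so each possible failure is charged once.

CSC obtain their guarantees for stochastic and degree corrected blockmodels (their Theorems 5 and 7) by inserting particular values of $\epsilon$ and $\alpha$ into the general bound. The same values can be inserted into Theorem 1 or Theorem 2. They come from spectral clustering bounds based on Lei and Rinaldo (2015), which we do not revisit.

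## Appendix: Proofs and Supporting Results

### A.1 Proof of general bound

**Proof of Theorem 1.** Put $t=\epsilon(o+m)/2$, and let $X_k$ be the number of overlap nodes in community $k$. We show that (3.2) holds on the event

$$
\Omega=\{N_q\le t\text{ for all }q,\ \text{ and }X_k>2t\text{ for all }k\},
$$

and then bound the probability of $\Omega$.

*Part 1: Counting agreements.* Let $\tau_q$ attain the minimum defining $N_q$, and put $f_q=\tau_q\hat g_q$. Fix $q\ge2$. After this renaming of labels, the matching permutation is $\rho_q=\tau_1\sigma_q\tau_q^{-1}$. It maximizes, over all permutations $\rho$, the number of overlap nodes at which $\rho f_q=f_1$.

Call an overlap node *good* if $f_q=f_1=g$ there, and *bad* otherwise. On $\Omega$, at most $2t$ nodes are bad. Compare any $\rho\ne\mathrm{id}$ with the identity.

- It gains agreement only at bad nodes, hence at no more than $2t$ nodes.
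- It loses agreement at every good node whose label it moves. It moves at least two labels, so there are more than $4t-2t=2t$ such nodes.

Therefore $\rho_q=\mathrm{id}$. It follows that $\tau_1\hat g$ equals $f_1$ on $S_1$ and $f_q$ on each $S_q'$, so it misclassifies at most $st$ nodes. This is (3.2).

*Part 2: Tossing coins.* Toss an independent fair coin for each of the $o$ draws that form $S_0$, and mark the drawn node on heads. Consider the event that no marked node lies in community $k$.

Given the draws, this event has probability $2^{-X_k}$. Given the coins, with $H$ heads, the marked nodes are a uniform sample of size $H$ without replacement. As long as such a sample has missed community $k$, its next node hits that community with probability at least $\pi_{min}$. So the event has conditional probability at most $(1-\pi_{min})^H$. Averaging in both ways,

$$
E\,2^{-X_k}\le E\,(1-\pi_{min})^H=(1-\pi_{min}/2)^o .
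$$

Since $2t\le o\pi_{min}/2$ and $(1-\log2)/2>1/7$,

$$
P(X_k\le2t)\le2^{2t}\,E\,2^{-X_k}\le(2/e)^{o\pi_{min}/2}\le\exp(-o\pi_{min}/7).
$$

A union bound with (3.1) gives $P(\Omega^c)\le s\alpha+K\exp(-o\pi_{min}/7)$. □

**Proof of Corollary 1.** If $K=1$ there is no error, and if $s=1$ the claim is (3.1). Otherwise $s-1\ge1$ and $\pi_{min}\le1/2$, so $\omega_o\ge K\exp(-o\pi_{min}/36)$. Since (3.3) implies the overlap condition of Theorem 1, the claim follows. □

### A.2 Proof of bound for greedy matching

If the coin in Part 2 shows heads with probability $p\in(0,1)$, the same argument gives $E(1-p)^{X_k}\le(1-p\pi_{min})^o$. Hence, for $a\ge0$,

$$
P(X_k\le a)\le(1-p)^{-a}\exp(-p\,o\pi_{min}). \tag{A.1}
$$

**Proof of Theorem 2.** We may assume $K\ge2$. Keep the notation of Section A.1, and suppose that $N_q\le t$ for all $q$ and $X_k>3t$ for all $k$. Fix $q\ge2$. After renaming, the table used by `MatchGreedy` is

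$$
M_{kl}=\#\{i\in S_0:f_q(i)=k,\ f_1(i)=l\}.
$$

We show that each row has its unique maximum on the diagonal. Alignment by such maxima also appears in Gao et al. (2017).

Fix $l\ne k$. If both labelings were $g$, then $M_{kk}-M_{kl}$ would equal $X_k$. Now introduce their errors one at a time. An error of $f_q$ moves one unit within a column, so it lowers this difference by at most 1. An error of $f_1$ moves one unit within a row, so it lowers the difference by at most 2. Thus

$$
M_{kk}-M_{kl}\ge X_k-3t>0.
$$

Every largest entry is therefore diagonal and positive, and this remains true after its row and column are deleted. So `MatchGreedy` gives $\rho_q=\mathrm{id}$, and (3.2) follows as in Part 1.

Finally, $3t\le3o\pi_{min}/4$, so (A.1) with $p=1/4$ gives

$$
P(X_k\le3t)\le\exp\left\{-o\pi_{min}\left(\tfrac14-\tfrac34\log\tfrac43\right)\right\}\le\exp(-o\pi_{min}/30).
$$

A union bound proves the first claim. Since $1/30>1/36$, the proof of Corollary 1 applies unchanged. □

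### A.3 Further consequences

**The matching theorem of CSC.** Under the assumptions of Theorem 1, put $\omega=K\exp(-o\pi_{min}/7)$, so that $\omega\le\omega_o$. For a single $q$, the count in Part 1 needs only $N_1,N_q\le t$ and $\min_kX_k>2t$. Hence $\tau_1^{-1}\tau_q$ is the unique best match of $\hat g_q$ to $\hat g_1$ on $S_0$ with probability at least $1-2\alpha-\omega$. With $g$ in place of $f_1$, the same count shows that $\tau_q$ is the unique best match of $\hat g_q$ to $g$ on $S_0$ with probability at least $1-\alpha-\omega$. These statements imply both parts of Theorem 1 of CSC, namely (S2.19) and (S2.16).

**Counting each error once.** Corollary 1 for `MatchBF` does not depend on the factor 2 in the error measure. Suppose that this factor is removed from both $\delta$ and (3.1). Use Part 1 with $t=\epsilon(o+m)$, and put $p=\pi_{min}/(1+\pi_{min})$. Then (3.3) reads $2t\le op$, and (A.1) gives

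$$
P(X_k\le2t)\le\exp\left[-op\{\pi_{min}-\log(1+\pi_{min})\}\right]\le\exp\left(-\frac{o\pi_{min}^3}{2(1+\pi_{min})^2}\right),
$$

because $x-\log(1+x)=\int_0^x u(1+u)^{-1}\,du\ge x^2/\{2(1+x)\}$ for $x\ge0$. The total failure probability is at most $s\alpha+\omega_o$, which suffices for $s\ge2$. The case $s=1$ is again the assumption itself.
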